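# Periodic orbits and an iteration lower bound for bilinear constraint based ADMM in mixed Poisson–Gaussian noise removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we establish two limits on the convergence theory of BCA, the bilinear constraint based ADMM of Zhang, Duan, Lu, Ng and Chang for the convex TV-IC denoising model. Its published guarantee requires a penalty $\alpha$ of order $1/\epsilon$, where $\epsilon$ is a positivity floor in the model. First, let the Poisson weight satisfy $2<\lambda_2<2+\sqrt2$, and let $\alpha$ be small enough relative to the Gaussian weight $\lambda_1$. We construct a $5\times5$ image and a starting point from which BCA follows a nonconstant periodic orbit for all small $\epsilon$. The orbit satisfies the assumption on the iterates made in the original analysis. For these $\lambda_2$, the order $1/\epsilon$ is therefore optimal among thresholds that are independent of the image, the starting point and $\lambda_1$. Second, for all $\lambda_1,\alpha_0>0$ and $0<\lambda_2<2+\sqrt2$, we give an image on which BCA, from its default starting point, needs $\Omega(1/(\epsilon\ln^2(1/\epsilon)))$ iterations to settle within a fixed distance of the minimizer, however $\alpha\ge\alpha_0$ is chosen. The minimizer itself is the same for all small $\epsilon$.

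**Key words.** Mixed Poisson–Gaussian noise; total variation; ADMM; bilinear constraint; periodic orbit; lower bound.

## 1. Introduction

Images recorded at low light levels carry Poisson noise from photon counting and Gaussian noise from the sensor. Lanza et al. [10] and Calatroni et al. [1] treated the two components jointly, which leads to the total variation regularized infimal convolution (TV-IC) model. Zhang et al. [13] rewrote this convex model with a bilinear constraint $u=v\circ w$ and applied the alternating direction method of multipliers (ADMM). The resulting algorithm, BCA, needs no Newton iterations. They proved that its limit points are stationary if $w^k$ stays above a constant $c>0$ and the penalty exceeds a threshold of order $\lambda_2/(c^2\epsilon)$. The floor $v\ge\epsilon$ was added for the sake of this proof, and the case $\epsilon=0$ was left open. Their experiments were insensitive to both $\alpha$ and $\epsilon$, which suggests that the dependence on $\epsilon$ might be removable.

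Later work mainly modified the algorithm. The journal version of [13] analyzes a fully split variant with a Huber regularizer, and Chen et al. [4] proved convergence of a proximal variant. For ADMM in general, Chen et al. [3] gave a divergent three-block example, and Xu and Wang [12] found periodic orbits even when all constraint matrices are identities. Gao et al. [6, Theorem 4.6] observed that ADMM for the constraint $xy=1$ never recovers once a factor vanishes. These examples choose the objective freely. They do not apply to BCA, where only the image and a few scalars can be chosen. We know of no published example in which BCA fails to converge, and of no published lower bound on its iteration count.

We show that the dependence on $\epsilon$ cannot be removed in general. Theorem 1 gives periodic orbits of BCA with $w^k>1/3$ when $2<\lambda_2<2+\sqrt2$ and both $\alpha/\lambda_1$ and $\alpha\epsilon$ are small. For such $\lambda_2$, a threshold which, like that of [13], does not depend on the image, the starting point or $\lambda_1$ must be at least a constant times $1/\epsilon$. The periodic orbit needs a special starting point, so Theorem 2 treats the default one. For $\lambda_2<2+\sqrt2$, one negative pixel in a large and bright enough constant image forces order $1/\epsilon$ iterations, up to logarithms, for all penalties above a fixed level. For each such penalty, the iteration obtained as $\epsilon\to0$ does not converge to the minimizer.

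To build the periodic orbit, we arrange five pixels so that BCA discretizes two coupled oscillators. The bilinear constraint exerts a weak nonlinear force on them. For a suitable waveform this force supplies enough energy to sustain the motion, by an inequality that reduces to $\pi>3$. The general tools are known: continuous limits of ADMM [5], averaging near a resonance [11], and choosing problem data to fit a cycle [7]. No step relies on numerical computation.

Section 2 recalls the model and the algorithm. Section 3 constructs the periodic orbits, and section 4 proves the iteration lower bound. Section 5 concludes.

## 2. Review of TV-IC Model and BCA

### 2.1. Review of TV-IC Model

Images are vectors in $\mathbb R^n$ indexed by a rectangular grid. As in [2], let
$$(\nabla u)_{ij}=(u_{i+1,j}-u_{ij},\;u_{i,j+1}-u_{ij}),\qquad \mathrm{TV}(u)=\sum_{ij}|(\nabla u)_{ij}|,$$
where $|\cdot|$ is the Euclidean norm and differences that leave the grid are zero. Products, quotients and logarithms of images are taken pixelwise.

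Given data $f\in\mathbb R^n$, which may have negative entries because of the Gaussian noise, the TV-IC model minimizes
$$H(u,v)=\frac{\lambda_1}{2}\|f-v\|^2+\lambda_2\sum_i\Big(u_i-v_i\ln\frac{u_i}{v_i}-v_i\Big)+\mathrm{TV}(u)$$
over $u>0$ and $v\ge\epsilon>0$. The function $H$ is convex with compact sublevel sets. Its minimizer $(u^*,v^*)$ is unique, since the first term is strictly convex in $v$ and the second is strictly convex in $u$ for fixed $v$.

### 2.2. Review of BCA

The augmented Lagrangian for the constraint $u=vw$ is
$$L_\alpha=\frac{\lambda_1}{2}\|f-v\|^2+\lambda_2\sum_i(u_i-v_i\ln w_i-v_i)+\mathrm{TV}(u)+\langle\Lambda,vw-u\rangle+\frac\alpha2\|vw-u\|^2 .$$
One step of BCA minimizes $L_\alpha$ over $u\in\mathbb R^n$, then over $v\ge\epsilon$, then over $w>0$, and sets $\Lambda^k=\Lambda^{k-1}+\alpha(v^kw^k-u^k)$. We assume throughout that the subproblems are solved exactly. The default starting point is $u^0=v^0=f$, $w^0=\mathbf 1$, $\Lambda^0=0$.

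**Assumption 1** ([13]). There is $c>0$ such that $w^k_i\ge c$ for all $i$ and $k$.

Under this assumption and the condition
$$\alpha>\max\Big\{\frac{\sqrt2\lambda_2}{c^2\epsilon},\ \lambda_2\Big(\frac1c-1\Big)^2\Big\},\tag{2.1}$$
Theorem 1 of [13] states that the iterates are bounded, their successive differences tend to zero, and their limit points are stationary. Its proof does not use the particular starting point.

The optimality condition for $w$ gives $\Lambda^kw^k=\lambda_2\mathbf 1$ for $k\ge1$ [13, Lemma 3.1]. We therefore work with
$$x=\frac{\alpha vw}{\lambda_2},\quad y=\frac1w,\quad z=\frac{\alpha u}{\lambda_2},\quad V=xy,\qquad \lambda=\frac{\lambda_1}{\alpha},\quad F=\frac{\lambda_1f}{\lambda_2},\quad \hat\epsilon=\frac{\alpha\epsilon}{\lambda_2}.$$
Write $\Delta x^k=x^k-x^{k-1}$. A subscript "$-$" denotes the previous iterate, as in $y_-=y^{k-1}$.

**Lemma 2.1.** *Let $\Lambda^{k-1}=\lambda_2y^{k-1}$. Then step $k$ of BCA is equivalent to $x^k,y^k>0$, $\Lambda^k=\lambda_2y^k$ and*
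$$z^k=x^k-\Delta y^k,\qquad p^k:=y^k-\Delta x^k\in\mathbf 1+\lambda_2^{-1}\partial\mathrm{TV}(z^k),\tag{2.2}$$
$$V^k=\max\Big\{\hat\epsilon,\ \frac{V^{k-1}+y_-^2\,(F+1-p^k/y_--\ln y_-)}{1+\lambda y_-^2}\Big\}.\tag{2.3}$$
*Given (2.2), the fraction in (2.3) equals $V^k$ at a pixel if and only if, at that pixel,*
$$R^k:=\lambda x^ky^k+\ln y_-+\frac{(x^k+y_-)\Delta y^k}{y_-^2}=F.\tag{2.4}$$

*Proof.* Each subproblem is strictly convex, so its optimality condition characterizes its solution. The $w$-step and the multiplier update together say that $\Lambda^k=\lambda_2y^k$ and $y^k=y_-+x^k-z^k$. Then $p^k=x^{k-1}+y_--z^k$, and the inclusion in (2.2) is the optimality condition for $u$. The $v$-step gives
$$V^k=\max\Big\{\hat\epsilon,\ \frac{y_-z^k+y_-^2(F-\ln y_-)}{1+\lambda y_-^2}\Big\}.$$
Substituting $z^k=x^{k-1}+y_--p^k$ gives (2.3). The identity $V^k-y_-z^k=(x^k+y_-)\Delta y^k$ gives (2.4). ∎

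Further symbols introduced in sections 3 and 4 are local to those sections.

## 3. Periodic Orbits of BCA

By Lemma 2.1, it suffices to find positive periodic sequences that satisfy (2.2) and for which $R^k$ does not depend on $k$. Equation (2.4) then defines the image. We first find a periodic solution of a differential equation, then discretize it, and finally embed the discrete system in BCA.

Call a solution of finitely many smooth equations *regular* if the Jacobian with respect to all unknowns is surjective there. By the implicit function theorem, every sufficiently $C^1$-small perturbation of the equations has a regular solution nearby.

### 3.1. A limiting differential equation

Let $\langle\cdot\rangle$ denote the average over $t\in[0,2\pi]$. For $\delta>0$ and an integer $q\ge2$, put
$$\chi_\phi(t)=1+\delta-\tfrac12\cos t-\tfrac12\cos(qt+\phi),\qquad \beta_0=\frac1{\langle1/\chi_0\rangle},\qquad \Gamma=\Big\langle\Big(1-\frac{\beta_0}{\chi_0}\Big)\ln\chi_0\Big\rangle .$$

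**Lemma 3.1.** *One can choose $\delta$ and $q$ so that $\Gamma>0$ and*
$$2\beta_0\Gamma>3(1+\delta-\beta_0).\tag{3.1}$$
*Moreover, $\phi=0$ is a nondegenerate critical point of $\phi\mapsto\langle\ln\chi_\phi\rangle$.*

*Proof.* As $q\to\infty$, the curves $(t,qt)$ equidistribute on the torus. For fixed $\delta$, averages of continuous functions of $\chi_0$ therefore tend to the torus averages of the same functions of
$$\chi=1+\delta-\tfrac12\cos\theta_1-\tfrac12\cos\theta_2 .$$
It suffices to prove the two strict inequalities for these torus averages.

The function $\chi-\delta$ vanishes only at $\theta=0$, where it equals $|\theta|^2/4+O(|\theta|^4)$. Let $L=\ln(1/\delta)$. Polar coordinates give, as $\delta\to0$,
$$\Big\langle\frac1\chi\Big\rangle\sim\frac1\pi\int_0^1\frac{d\sigma}{\delta+\sigma}\sim\frac L\pi,\qquad \Big\langle\frac{-\ln\chi}{\chi}\Big\rangle\sim\frac{L^2}{2\pi},\qquad\langle\ln\chi\rangle=O(1).$$
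Hence $\beta_0\sim\pi/L$ and $\Gamma\sim L/2$. The left side of (3.1) tends to $\pi$ and the right side to $3$. So a small $\delta$, followed by a large $q$, will do.

For the last claim, expand
$$\ln\chi_\phi=\ln(1+\delta)-\sum_{k\ge1}\frac{(\cos t+\cos(qt+\phi))^k}{k(2+2\delta)^k}.$$
Writing the cosines as exponentials shows that the analytic function $\langle\ln\chi_\phi\rangle$ equals a constant minus $\sum_{l\ge1}a_l\cos l\phi$, with all $a_l\ge0$. The term $k=q+1$ gives $a_1>0$. At $\phi=0$ the first derivative thus vanishes and the second is positive. ∎

Fix such $\delta$ and $q$. For $\xi(t)\in\mathbb R^2$ and $\eta(t)>0$, consider
$$\ddot\xi+K(\tau)\xi=\nu\kappa\,\dot\eta\,e_1,\qquad\dot\eta=\kappa\,\Phi(\chi,\eta),\qquad\chi=1+\delta+\xi_1,\tag{3.2}$$
where $e_1=(1,0)^T$ and
$$\Phi(\chi,\eta)=\eta^2\Big(\frac{\beta-\nu\ln\eta}{\chi}-\eta\Big),\qquad K(\tau)=\frac13\begin{pmatrix}2\tau_1^2&-\tau_1\tau_2\\-\tau_1\tau_2&2\tau_2^2\end{pmatrix}.$$
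The state is $S=(\xi,\dot\xi,\eta)\in\mathbb R^5$. Only $\nu>0$ can be realized by BCA in our construction, and this is where (3.1) is needed.

**Lemma 3.2.** *For small fixed $\kappa>0$, the equation $S(2\pi)=S(0)$ in the unknowns $(S(0),\tau,\beta,\nu)$ has a regular solution with $\tau_1,\tau_2,\nu>0$. Along it, $\chi$ and $\eta$ are positive and $\chi$ is not constant.*

*Proof.* (1) *Normal modes.* The matrix $K(\tau)$ has eigenvalues $\omega_1^2,\omega_2^2$ when $\tau_1^2,\tau_2^2$ are the roots of
$$T^2-\tfrac32(\omega_1^2+\omega_2^2)T+3\omega_1^2\omega_2^2 .$$
The discriminant is $\frac34(3\omega_2^2-\omega_1^2)(\omega_2^2-3\omega_1^2)$. Put $(q_1,q_2)=(1,q)$. Since $q^2>3$, we can take $\tau$ positive and smooth in $\omega$ near $(q_1,q_2)$. Set $\omega_j^2=q_j^2+\nu\kappa^2\sigma_j$, with new parameters $\sigma_j$.

Let $b_1,b_2$ be orthonormal eigenvectors of $K(\tau)$, and put $m_j=(b_j\cdot e_1)^2$. These numbers are positive because $K(\tau)$ is not diagonal. The coordinates $\zeta_j=(b_j\cdot e_1)(b_j\cdot\xi)$ satisfy $\xi_1=\zeta_1+\zeta_2$ and
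$$\ddot\zeta_j+\omega_j^2\zeta_j=\nu\kappa^2m_j\Phi .$$
Since $\Phi(\chi,1)=\beta/\chi-1$, the energy
$$E=\sum_j\frac{\dot\zeta_j^2+\omega_j^2\zeta_j^2}{2m_j}-\nu\kappa^2(\beta\ln\chi-\chi)$$
satisfies $\dot E=\nu\kappa^2\dot\chi\,[\Phi(\chi,\eta)-\Phi(\chi,1)]$.

(2) *Periodicity conditions.* Write $\zeta_j=-r_j\cos\psi_j$, $\dot\zeta_j=q_jr_j\sin\psi_j$ and $\eta=1+\kappa W$. With $g_j=m_j\Phi+\sigma_jr_j\cos\psi_j$, the system becomes
$$\dot r_j=\frac{\nu\kappa^2}{q_j}g_j\sin\psi_j,\qquad\dot\psi_j=q_j+\frac{\nu\kappa^2}{q_jr_j}g_j\cos\psi_j,\qquad\dot W=\Phi(\chi,1+\kappa W).$$
Start it from $r_1=r_2=\frac12$, $\psi_1=0$, $\psi_2=\phi$, $W=0$. For $\nu,\kappa>0$, the increments over $[0,2\pi]$ of $r_2$, $W$, $E$ and $\psi_j-q_jt$ are nonzero multiples of
$$\mathcal E_1=\langle g_2\sin\psi_2\rangle,\qquad\mathcal E_2=\langle\Phi\rangle,$$
$$\mathcal E_3=\Big\langle\dot\chi\,\frac{\Phi(\chi,1+\kappa W)-\Phi(\chi,1)}{\kappa}\Big\rangle,\qquad\mathcal E_{3+j}=\Big\langle\frac{g_j\cos\psi_j}{r_j}\Big\rangle\quad(j=1,2).$$
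These five functions of $(\phi,\beta,\nu,\sigma_1,\sigma_2)$ and $\kappa$ extend smoothly to $\kappa=0$.

(3) *Solution at $\kappa=0$.* Here $\chi=\chi_\phi$ and $\dot W=\beta/\chi_\phi-1$, so
$$\mathcal E_1=2m_2\beta\,\partial_\phi\langle\ln\chi_\phi\rangle,\qquad\mathcal E_2=\beta\langle1/\chi_\phi\rangle-1,$$
$$\mathcal E_3=\Big\langle\dot\chi_\phi\Big(\frac{2\beta-\nu}{\chi_\phi}-3\Big)W\Big\rangle,\qquad\mathcal E_{3+j}=2m_j\beta\Big\langle\frac{\cos\psi_j}{\chi_\phi}\Big\rangle+\frac{\sigma_j}2 .$$
The first two vanish at $\phi=0$, $\beta=\beta_0$. Then $W$ is periodic, and integration by parts gives
$$\mathcal E_3=(2\beta_0-\nu)\Gamma-3(1+\delta-\beta_0).$$
By (3.1), this vanishes at a positive $\nu$. The last two equations determine $\sigma_1,\sigma_2$.

At this point the Jacobian with respect to $(\phi,\beta,\nu,\sigma_1,\sigma_2)$ is lower triangular. Its diagonal entries are
$$2m_2\beta_0\,\partial_\phi^2\langle\ln\chi_\phi\rangle\big|_{\phi=0},\quad1/\beta_0,\quad-\Gamma,\quad\tfrac12,\quad\tfrac12,$$
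which are all nonzero. Hence $\mathcal E$ has a nondegenerate zero nearby for every small $\kappa>0$.

(4) *Conclusion.* For small $\kappa>0$ and $r_1,r_2$ near $\frac12$, we have $\partial E/\partial r_1=r_1/m_1+O(\kappa^2)>0$. So $(r_2,W,E,\psi_1,\psi_2)$, with angles modulo $2\pi$, are coordinates for $S$. Thus $\mathcal E=0$ implies $S(2\pi)=S(0)$. Near this zero, $\mathcal E$ equals $S(2\pi)-S(0)$ multiplied by a smooth invertible matrix, so the solution is regular. Finally, $\chi\to\chi_0$ and $\eta\to1$ uniformly as $\kappa\to0$. ∎

### 3.2. A discrete system

For $\mu=(\mu_1,\mu_2)$, let $D=\operatorname{diag}(\mu_1,\mu_2)$ and
$$G=\begin{pmatrix}1+(1+\mu_1)^2&1\\1&1+(1+\mu_2)^2\end{pmatrix}.$$
Consider the following equations for $N$-periodic sequences $X^k\in\mathbb R^2$ and $Y^k>0$:
$$\Delta^2X+DG^{-1}D\,(X-\bar X-\Delta Y\,e_1)=\Delta Y\,e_1,\tag{3.3}$$
$$X_1Y+\ln Y_-+\frac{(X_1+Y_-)\Delta Y}{Y_-^2}=C.\tag{3.4}$$
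The unknowns are the two sequences and the constants $\mu,\bar X\in\mathbb R^2$ and $C\in\mathbb R$.

**Lemma 3.3.** *For all large $N$, the system (3.3)–(3.4) has a regular solution with $X,Y,\bar X>0$ and $0<\mu_j=O(1/N)$, for which $X_1-\Delta Y$ is not constant.*

*Proof.* Fix the solution of Lemma 3.2. Let $\bar\xi=(1+\delta,\bar\xi_2)$ with a constant $\bar\xi_2>\max|\xi_2|$. Put $h=2\pi/N$, $\Delta_h=\Delta/h$, $B=\sqrt{\kappa h}$ and $A=1/(\nu B)$, and substitute
$$\mu=h\tau,\quad X=A(\bar\xi+\xi),\quad\bar X=A\bar\xi,\quad Y=B\eta,\quad C=\beta/\nu+\ln B.$$
Equations (3.3)–(3.4) become
$$\Delta_h^2\xi+h^{-2}DG^{-1}D\,(\xi-\nu\kappa h^2\Delta_h\eta\,e_1)=\nu\kappa\,\Delta_h\eta\,e_1,\qquad\Delta_h\eta=\kappa\eta_-^2\,\frac{\beta-\nu\ln\eta_--\chi\eta}{\chi+\nu\kappa h\eta_-}.$$
The matrix $h^{-2}DG^{-1}D$ is smooth in $h$ and equals $K(\tau)$ at $h=0$. For small $h$, we can therefore solve for $S^k=(\xi^k,\Delta_h\xi^k,\eta^k)$ near the periodic solution:
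$$S^k=S^{k-1}+h\Psi(S^{k-1},h;\tau,\beta,\nu).$$
Here $\Psi$ is smooth and, at $h=0$, is the vector field of (3.2).

A consistent one-step method with a Lipschitz increment function converges uniformly on bounded time intervals [8, section II.3]. Apply this to the recursion and to its derivatives in $(S^0,\tau,\beta,\nu)$, which form such a method for the variational equations. It follows that $S^N-S^0$ converges locally in $C^1$ to $S(2\pi)-S(0)$. So $S^N=S^0$ has a regular solution for large $N$, and this gives a periodic solution of (3.3)–(3.4).

That solution is regular too. Indeed, the linearized equations with any right-hand side can be solved forward in $k$. The resulting failure of periodicity can be cancelled by varying $(S^0,\tau,\beta,\nu)$. The remaining claims follow from uniform convergence, since $(X_1-\Delta Y)/A=\chi+O(h^2)$. ∎

### 3.3. Construction of the image

Let $2<\lambda_2<2+\sqrt2$, and let the grid contain $\{-2,\dots,2\}^2$. We single out two *dark* pixels $d_1=(-1,1)$, $d_2=(1,-1)$ and three *grey* pixels $g_0=(0,0)$, $g_1=(-1,0)$, $g_2=(0,-1)$. All other pixels are *bright*:
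$$\begin{matrix}\cdot&\cdot&\cdot&\cdot&\cdot\\\cdot&\cdot&g_1&d_1&\cdot\\\cdot&g_2&g_0&\cdot&\cdot\\\cdot&d_2&\cdot&\cdot&\cdot\\\cdot&\cdot&\cdot&\cdot&\cdot\end{matrix}$$
The dark pixels will play the role of the two masses in (3.2), and the grey pixels that of the springs.

Write $\mathrm{TV}(z)=J(z)+|(\nabla z)_{g_1}|+|(\nabla z)_{g_2}|$. With $\mathbf e_i$ the unit image at pixel $i$, put
$$\mathbf n_j(\theta)=\sin\theta\,(\mathbf e_{g_0}-\mathbf e_{g_j})+\cos\theta\,(\mathbf e_{g_j}-\mathbf e_{d_j}),\qquad j=1,2.$$
Then $|(\nabla z)_{g_j}|=\max_\theta\mathbf n_j(\theta)\cdot z$. This term has gradient $\mathbf n_j(\theta)$ at $z$ whenever
$$\mathbf n_j'(\theta)\cdot z=0\quad\text{and}\quad\mathbf n_j(\theta)\cdot z>0.\tag{3.5}$$
For $\vartheta_j=\arctan\mu_j$ we have $\mathbf n_j'(\vartheta_j)=\cos\vartheta_j\,\ell_j$, where
$$\ell_j=\mu_j\mathbf e_{d_j}-(1+\mu_j)\mathbf e_{g_j}+\mathbf e_{g_0}.$$
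The Gram matrix of the grey parts of $\ell_1,\ell_2$ is $G$.

**Lemma 3.4.** *For small $\mu_1,\mu_2>0$ there is an image $b$, smooth in $\mu$, that is positive at the bright pixels and zero at the others, such that $J$ is smooth near $b$. With $J'$ the gradient of $J$, the image*
$$\bar y=\mathbf 1+\lambda_2^{-1}\big(J'(b)+\mathbf n_1(\vartheta_1)+\mathbf n_2(\vartheta_2)\big)$$
*vanishes at the dark pixels and lies in $(0,3)$ elsewhere.*

*Proof.* Take $\rho,a_1,a_2>1$. At a bright pixel let $b_{ij}$ be $\rho^{i+j}$, multiplied by $a_1$ if $j\ge2$ and by $a_2$ if $i\ge2$. Every term of $J$ that is not identically zero is nonzero at $b$, so $J$ is smooth near $b$.

The terms of $J$ that contain $d_1$ are based at $d_1$ and at $(-2,1)$. There $\nabla b$ is a positive multiple of $(1,a_1)$ and of $(-1,\rho a_1-1)$, respectively. By this and symmetry,
$$J'(b)_{d_j}=-\Theta(a_j),\qquad\Theta(a)=\frac{1+a}{\sqrt{1+a^2}}+\frac1{\sqrt{1+(\rho a-1)^2}}.$$
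We have $\Theta'<0$ on $[1,\infty)$ and $\Theta(\infty)=1$. Also $\Theta(1)\to1+\sqrt2$ as $\rho\to1$. Since $1<\lambda_2-1<1+\sqrt2$, we can fix $\rho$ so that $\Theta(a_j)=\lambda_2-\cos\vartheta_j$ has a smooth solution $a_j(\mu_j)>1$ for small $\mu_j$. Then $\bar y_{d_j}=0$.

A bright pixel exceeds its upper and left neighbors, so only its own term can contribute negatively, and $J'(b)_i\ge-\sqrt2$. At the grey pixels, $J'(b)_{g_0}\ge-\sqrt2$ and $J'(b)_{g_j}\ge-2$, while the entries of $\mathbf n_j(\vartheta_j)$ are nonnegative. As $\lambda_2>2$, we get $\bar y_i>0$ at all these pixels. Finally, each pixel occurs in at most three terms, which gives $\bar y_i\le1+(2+\sqrt2)/\lambda_2<3$. ∎

**Theorem 1.** *Let $2<\lambda_2<2+\sqrt2$, and fix a grid of size at least $5\times5$. There are an integer $N$ and a number $\lambda_0$ with the following properties.*

1. *For every $\lambda\ge\lambda_0$ there is $\hat\epsilon_\lambda>0$ such that, whenever $\lambda_1/\alpha=\lambda$, there are an image $f$ and an $N$-periodic sequence $(u^k,v^k,w^k,\Lambda^k)$ that is a BCA orbit for every $0<\epsilon\le\lambda_2\hat\epsilon_\lambda/\alpha$. Along it, $u^k$ is not constant, $v^k>\epsilon$ and $w^k>1/3$.*

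2. *Fix $0<c\le1/3$. Suppose that for every $\alpha>\bar\alpha(\epsilon)$, every $\lambda_1$, every $f$ and every starting point, Assumption 1 with this $c$ implies $u^{k+1}-u^k\to0$. Then $\bar\alpha(\epsilon)\ge\lambda_2\hat\epsilon_{\lambda_0}/\epsilon$. In this sense, the order of (2.1) as $\epsilon\to0$ is optimal.*

*Proof.* (1) Fix $N$ so large that Lemma 3.3 applies and its $\mu$ is small enough for Lemma 3.4. Write $\lambda=s^{-2}$ with $s>0$. We seek $N$-periodic sequences
$$x=\frac bs+sX,\qquad y=\bar y+sY,\qquad\theta_j=\vartheta_j+\frac{s\lambda_2\Pi_j}{\cos\vartheta_j},\qquad\text{with }Y_{d_2}=sZ.$$
Here $X^k,Y^k$ are images and $Z^k,\Pi_j^k$ are scalars. Put $U=X-\Delta Y$, so that $z=b/s+sU$. By homogeneity, $J'(z)=J'(b+s^2U)$. Below, $O(s)$ means $s$ times a function that is smooth in the unknowns and in $s$, including at $s=0$.

*The equations.* To obtain (2.2), we impose (3.5) at $\theta=\theta_j$ together with
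$$y-\Delta x=\mathbf 1+\lambda_2^{-1}\big(J'(z)+\mathbf n_1(\theta_1)+\mathbf n_2(\theta_2)\big).$$
Subtract $\bar y$ from this equation. After rescaling, it and the equalities in (3.5) read
$$Y-\Delta X=\Pi_1\ell_1+\Pi_2\ell_2+O(s),\qquad\ell_j\cdot(X-\Delta Y)=O(s).\tag{3.6}$$

Next we substitute into (2.4). At $d_1$, the quantity $R$ equals $\ln s$ plus the left side of (3.4), evaluated at $(X_{d_1},Y_{d_1})$. At the other pixels,
$$R_i=\begin{cases}2\ln s+s^{-1}\big(X_i\,\Delta Z/Z_-^2+O(s)\big),&i=d_2,\\ s^{-1}\bar y_i\,\big(X_i+O(s)\big),&i\text{ grey},\\ s^{-3}b_i\bar y_i+s^{-2}b_i\,\big(Y_i+O(s)\big),&i\text{ bright}.\end{cases}$$
Thus $R$ is independent of $k$ if (3.4) holds at $d_1$ and, for some constants $C_i$,
$$\frac{X_{d_2}\Delta Z}{Z_-^2}=C_{d_2}+O(s),\qquad X_i=C_i+O(s)\ \ (i\text{ grey}),\qquad Y_i=C_i+O(s)\ \ (i\text{ bright}).\tag{3.7}$$
We regard (3.4), (3.6) and (3.7) as one system. Its unknowns are the periodic sequences, the constants $C,C_i$, and $\mu$.

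*A regular solution at $s=0$.* At $s=0$ we have $Y_{d_2}=0$, and the system splits into three parts.

First, a bright pixel has the equations $Y_i=\Delta X_i$ and $Y_i=C_i$, whose unknowns occur nowhere else. The zero solution is regular, because every periodic sequence is a constant plus $\Delta$ of a periodic sequence.

Second, $Z$ and $C_{d_2}$ occur only in the first equation of (3.7). Take $Z\equiv1$ and $C_{d_2}=0$. The linearization in these unknowns is $(\tilde Z,\tilde C)\mapsto X_{d_2}\Delta\tilde Z-\tilde C$. It is surjective when $X_{d_2}>0$, because then $\sum_k1/X^k_{d_2}\ne0$.

Third, the grey equations in (3.7) and the dark and grey components of the first equation in (3.6) can be solved explicitly. With $g$ ranging over the grey pixels, they give
$$X_g=C_g,\qquad\Pi_j=\frac{Y_{d_j}-\Delta X_{d_j}}{\mu_j},\qquad Y_g=(\Pi_1\ell_1+\Pi_2\ell_2)_g.$$
Eliminating these unknowns does not affect regularity. Put $X_d=(X_{d_1},X_{d_2})^T$ and
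$$\bar X_j=\frac{(1+\mu_j)C_{g_j}-C_{g_0}}{\mu_j}.$$
The second equation in (3.6) becomes
$$D\,(X_d-\bar X-\Delta Y_{d_1}e_1)=G\,\Delta\Pi=GD^{-1}(\Delta Y_{d_1}e_1-\Delta^2X_d),$$
which is (3.3). For fixed $\mu$ and $C_{g_0}$, the map $(C_{g_1},C_{g_2})\mapsto\bar X$ is an affine bijection. Lemma 3.3 therefore supplies a regular solution of the whole system, for any value of $C_{g_0}$.

Increasing $C_{g_0}$ with $\bar X$ fixed sends $C_{g_1},C_{g_2}$ to infinity and leaves $X_d$ and $Y$ unchanged. We choose it so large that all $C_g>0$ and $U_{g_j}>U_{d_j}$ for all $k$. Since $\ell_j\cdot U=0$, we obtain
$$\mathbf n_j(\vartheta_j)\cdot U=\frac{U_{g_j}-U_{d_j}}{\cos\vartheta_j}>0.$$

*Passing to $s>0$.* For all small $s>0$, the implicit function theorem gives a solution that tends to the one above as $s\to0$. By continuity, the inequality in (3.5) holds, $x>0$, $0<y<3$, and $z_{d_1}=sU_{d_1}$ is not constant. So (2.2) holds and $R^k$ is independent of $k$. Set
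$$f=\lambda_2R/\lambda_1,\qquad\hat\epsilon_\lambda=\tfrac12\min_{i,k}x_i^ky_i^k .$$
By Lemma 2.1, the sequence is a BCA orbit whenever $\hat\epsilon\le\hat\epsilon_\lambda$.

(2) Given $\epsilon$, take $\alpha=\lambda_2\hat\epsilon_{\lambda_0}/\epsilon$ and $\lambda_1=\lambda_0\alpha$. The orbit in (1) satisfies Assumption 1, but $u^{k+1}-u^k\not\to0$. Hence $\alpha\le\bar\alpha(\epsilon)$. ∎

We remark that the floor is never active on this orbit, so it is also an orbit for $\epsilon=0$. Theorem 1 is an existence result. The image has very high contrast, we do not estimate $N$ or $\lambda_0$, and we do not claim that the orbit is attracting or is reached from the default starting point. Part (2) does not exclude smaller thresholds that depend on $\lambda_1$ or $f$.

## 4. Lower Bound on the Number of Iterations

In this section BCA starts from its default point. With a large penalty, it moves a dark pixel slowly. With a smaller one, the second step drives the multiplier at that pixel almost to zero, and the multiplier then recovers slowly.

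### 4.1. The image and its minimizer

Let $Q=2+\sqrt2$, $0<\lambda_2<Q$ and $\theta=Q/\lambda_2-1>0$. Take the grid $\{-r,\dots,r\}^2$, which has $n=(2r+1)^2$ pixels. Let $f=-A<0$ at the center and $f=M$ elsewhere, and assume
$$r\ge4,\qquad r(r+1)\ge\frac Q{\lambda_2},\qquad M\ge\max\Big\{8A,\frac{16\lambda_2}{\lambda_1}\Big\},\qquad\alpha\ge\frac{28}A.\tag{4.1}$$
Given $\alpha_0>0$, the choice $A=28/\alpha_0$ admits every $\alpha\ge\alpha_0$.

Call an image *two-valued* if it is constant off the center. We use the subscript $d$ for its central value and $b$ for its background value. With $\hat A=\alpha A/\lambda_2$ and $m=\alpha M/\lambda_2$, condition (4.1) gives
$$\hat A\ge8(1+\theta),\qquad m\ge8\hat A,\qquad F_b=\lambda m\ge16,\qquad F_d<0.$$

**Lemma 4.1.** *The two-valued image $g$ with $g_d=Q$ and $g_b=-Q/(n-1)$ belongs to $\partial\mathrm{TV}(0)$.*

*Proof.* Put $a=Q/(n-1)=Q/(4r(r+1))$. We need a flow on the grid edges that carries the amount $a$ from the center to every other pixel. At each $(i,j)$, the flows on the edges to $(i+1,j)$ and $(i,j+1)$ must form a vector of norm at most one.

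Send a fraction $\varphi_{ij}$ of the amount for $(i,j)$ along the straight segments $(0,0)\to(i,0)\to(i,j)$, and the rest along $(0,0)\to(0,j)\to(i,j)$. If $ij\ge0$, take $\varphi_{ij}=\frac12$. If $i<0<j$, take $\varphi_{ij}=0$ for $i=-1$ and $\varphi_{ij}=\varphi$ for $i\le-2$, and put $\varphi_{ji}=1-\varphi_{ij}$. Here
$$\varphi=\frac{4(r+1)/Q-1-r/2}{r-1},$$
which lies in $[0,1]$ because $r\ge4$. The flow is symmetric under transposition.

The edge from the center to $(-1,0)$ carries $ar(1+r/2+\varphi(r-1))=1$. The edge to $(1,0)$ therefore carries $(Q-2)/2=1/\sqrt2$. The edge from $(-1,0)$ to $(-1,1)$ carries nothing. So the norm is one at $(0,0)$, $(-1,0)$ and $(0,-1)$.

Every edge not lying on an axis carries at most $ra<1/\sqrt2$. At the remaining pixels of the negative half-axes, the squared norm is at most $(1-a)^2+r^2a^2\le1$, since $r^2a<1$. At all other pixels both flows are at most $1/\sqrt2$. ∎

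**Lemma 4.2.** *For all small $\epsilon$, the minimizer of $H$ does not depend on $\epsilon$. The image $u^*$ is a constant in $(M/2,M)$, and $y^*=v^*/u^*$ is two-valued with*
$$0<y_d^*<1,\qquad(n-1)y_b^*+y_d^*=n,\qquad\frac{\lambda_1}{\lambda_2}u^*y^*+\ln y^*=F.$$

*Proof.* For a constant $u>0$, let $y(u)>0$ be the unique solution of the last equation. Then $y_d(u)<1$, $y_b(M)=1$ and $y_b(M/2)>5/4$. By continuity, the middle equation holds at some $u^*\in(M/2,M)$.

It follows that $\lambda_2(y^*-\mathbf 1)=\sigma g$ with $\sigma=(y_d^*-1)/(1+\theta)\in(-1,0)$. By Lemma 4.1, this is a subgradient of TV at every constant image. Thus $(u^*,u^*y^*)$ satisfies both optimality conditions for $H$, and it is feasible for $\epsilon\le u^*y_d^*$. ∎

### 4.2. Analysis of the iterates

For two-valued $z$ we have $\mathrm{TV}(z)=Q|z_d-z_b|$ and $\langle g,z\rangle=Q(z_d-z_b)$. By Lemma 4.1, $\sigma g\in\partial\mathrm{TV}(z)$ whenever $\sigma$ is a subgradient of $|\cdot|$ at $z_d-z_b$. For two-valued input, the $u$-subproblem is therefore solved by soft thresholding the difference of the two values.

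The other updates act pixelwise, so all iterates are two-valued. Moreover $p^k=\mathbf 1+\sigma_kg/\lambda_2$ with $|\sigma_k|\le1$, which gives
$$\tfrac34\le p_b^k\le\tfrac54,\qquad-\theta\le p_d^k\le2+\theta,\qquad(n-1)p_b^k+p_d^k=n,\qquad p_d^k=-\theta\ \text{ if }z_d^k<z_b^k.\tag{4.2}$$

Lemma 2.1 describes the steps $k\ge2$. In the first step $\Lambda^0=0$, $x_b^0=m$ and $x_d^0=-\hat A$, and one finds
$$z^1=x^0-p^1=x^1-y^1,\qquad V^1=\max\Big\{\hat\epsilon,\ x^0+\frac{\iota-p^1}{1+\lambda}\Big\},\tag{4.3}$$
with $\iota=1$. Algorithm 1 of [13] uses a simplified $v$-update that differs only in this step and gives $\iota=0$. Our proofs cover both versions. Note that (4.2) and $p^k=y^k-\Delta x^k$ hold for $k=1$ as well.

**Lemma 4.3.** *Let $\epsilon\le M/2$.*

1. *For all $k\ge1$ we have $|V_b^k-m|\le m/4$ and $m/2\le x_b^k\le2m$. Consequently $3/8\le y_b^k\le5/2$, $z_b^k\ge m/3$ and $z_b^k+y_b^k\le3m$.*
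2. *There is $C_1\ge1$, depending only on $\theta$, such that $u_d^{k+1}<M/4$ for $2\le k\le m/(32C_1)$.*

*Proof.* (1) We use induction. The bound on $V_b^1$ follows from (4.3). For $k\ge2$, the fraction in (2.3) is a convex combination of $V_b^{k-1}$ and
$$m\Big(1+\frac{1-p_b^k/y_--\ln y_-}{F_b}\Big).$$
The last numerator has absolute value at most $4$, and $F_b\ge16$. This gives the bound on $V_b^k$, and the floor $\hat\epsilon\le m/2$ is inactive.

Next, $x_b^k$ is the positive solution of
$$x-V_b^k/x=x_b^{k-1}-p_b^k\in\big[\tfrac m2-\tfrac54,\ 2m-\tfrac34\big].$$
The left side increases with $x$. It is at most $\frac m2-\frac32$ at $x=m/2$ and at least $2m-\frac58$ at $x=2m$, so $x_b^k\in[m/2,2m]$. The remaining bounds follow from $y=V/x$, (4.3), $z^k=x^{k-1}+y^{k-1}-p^k$ for $k\ge2$, and $m\ge64$.

(2) Let $C_0=\max_{t>0}\,[t^2(1-\ln t)+\theta t]$. By (4.3), $V_d^1=\hat\epsilon$. By (2.3) and (4.2), $V_d^k\le V_d^{k-1}+C_0$. Hence $V_d^k\le(1+C_0)m$ for $k\le m$.

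For such $k$, if $x_d^k\ge m/16$, then
$$\Delta x_d^k=V_d^k/x_d^k-p_d^k\le C_1:=16(1+C_0)+\theta.$$
Since $x_d^0<0$, it follows that $x_d^k\le m/16+C_1k$. For $k\ge2$ we also have $y_d^k=\Delta x_d^k+p_d^k\le x_d^k+2+\theta$. Thus, in the stated range,
$$z_d^{k+1}\le2x_d^k+2+2\theta\le\frac m8+\frac m{16}+\frac m{32}<\frac m4 .$$
The claim follows because $u=Mz/m$. ∎

Put $L=\ln(1/\epsilon)$ and $K_\epsilon=\theta M/(64\epsilon L)$. From now on, "small $\epsilon$" refers to a bound that does not depend on $\alpha$.

**Lemma 4.4.** *If $\epsilon$ is small and $\hat\epsilon\le L^{-2}$, then $y_d^k\le2\eta$ for $2\le k\le K_\epsilon$, where $\eta=\hat\epsilon/\theta$.*

*Proof.* We first examine steps 1 and 2. By (4.3), $z_d^1<0<z_b^1$, so $p_d^1=-\theta$. Hence
$$y_d^1-x_d^1=\hat A-\theta\ge8+7\theta,\qquad x_d^1y_d^1=\hat\epsilon\le1 .$$
It follows that
$$z_d^2\le x_d^1+y_d^1+\theta=\hat A+2x_d^1<m/3\le z_b^2,$$
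so $p_d^2=-\theta$. Since $1+\theta/y_d^1<8/7<\ln y_d^1$, the numerator in (2.3) at step 2 is less than $V_d^1=\hat\epsilon$. Therefore $V_d^2=\hat\epsilon$. Also $x_d^2=x_d^1+y_d^2+\theta\ge\theta$, and so $y_d^2\le\eta$.

Now let $3\le k\le K_\epsilon$, and assume the claim up to $k-1$. Consider $3\le l\le k$. If $z_d^l<z_b^l$, then $x_d^l\ge x_d^{l-1}+\theta$ by (4.2). Otherwise $x_d^l=z_d^l+\Delta y_d^l\ge m/3-2\eta\ge m/4$. Hence
$$x_d^l\ge\min\{(l-1)\theta,\ m/4\}\ge\theta .$$

If $V_d^l=\hat\epsilon$, this gives $y_d^l\le\eta$. If not, (2.4) holds at the center. Since $F_d<0$ and $t^2\ln(1/t)$ increases for small $t$, we then have $\Delta y_d^l\le4\eta^2\ln(1/\eta)/x_d^l$. Summing from the last step at which the floor was active,
$$y_d^k\le\eta+\eta\Big[4\eta\ln\frac1\eta\cdot\frac{\ln k}\theta+\frac{16k\eta}m\ln\frac1\eta\Big].$$

For small $\epsilon$ we have $\ln k\le L$ and $\eta\le1/(\theta L^2)$. The first term in brackets is thus $O(\ln L/L)$, hence at most $\frac12$. For the second term, $\eta/m=\epsilon/(\theta M)$ and $\eta\ge\epsilon/M$, so $\ln(1/\eta)\le2L$. That term is at most $32k\epsilon L/(\theta M)\le\frac12$. This completes the induction. ∎

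**Theorem 2.** *Let $\lambda_1>0$ and $0<\lambda_2<2+\sqrt2$, and let $f$ be as in (4.1). There are $\delta,C,\epsilon_0>0$, independent of $\alpha$ and $\epsilon$, such that $u^*$ is the same for all $0<\epsilon\le\epsilon_0$, and BCA from its default starting point has the following properties.*

1. *For every $0<\epsilon\le\epsilon_0$ and every $\alpha\ge28/A$,*
$$\|u^k-u^*\|_\infty>\delta\qquad\text{for some }k\ge\frac C{\epsilon\ln^2(1/\epsilon)}.$$
2. *Fix $\alpha\ge28/A$. If, along a sequence $\epsilon\to0$, every iterate $u^k$ tends to a limit $\bar u^k$, then $\limsup_{k\to\infty}\|\bar u^k-u^*\|_\infty\ge\delta$.*

*Proof.* Put $\delta=My_d^*/(16n)<M/4$, and note that $m=M\hat\epsilon/\epsilon$.

**Case 1:** $\hat\epsilon>L^{-2}$. Then $m>M/(\epsilon L^2)\ge64C_1$ for small $\epsilon$. Take $k=\lfloor m/(32C_1)\rfloor+1$. Lemma 4.3(2) gives $u_d^k<M/4$, whereas $u^*>M/2$. This proves (1) in this case.

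**Case 2:** $\hat\epsilon\le L^{-2}$. Let $T=\lceil488\,nm/y_d^*\rceil$. We claim that every integer interval $[k_0,k_0+T]\subset[3,K_\epsilon]$ contains an index $k$ with $\|u^k-u^*\|_\infty>\delta$. Suppose that one does not. Put $e^k=y_b^k-y_b^*$, and let $\bar e$ be the average of $e^k$ over $k_0<k\le k_0+T$.

We first bound $\bar e$ from below. On the interval, $0<x_b^k\le2m$, and $0<x_d^k=z_d^k+\Delta y_d^k\le2m$ by Lemma 4.4. Average the identity $(n-1)p_b^k+p_d^k=n$, using $p=y-\Delta x$. Lemmas 4.2 and 4.4 give
$$(n-1)\bar e\ge y_d^*-2\eta-2nm/T.\tag{4.4}$$

We next bound $\bar e$ from above, dropping the subscript $b$. The floor is inactive in the background, so (2.4) holds there. With $x^k=z^k+\Delta y^k$, it becomes
$$(z^k+y^k)(\lambda+y_-^{-2})\,\Delta y^k=F-\lambda z^ky_--\ln y_- .$$
Also $F=\lambda z^*y^*+\ln y^*$, where $z^*=mu^*/M$ and $1<y^*<5/4$. By the mean value theorem, for some $\tilde y\in[3/8,5/2]$,
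$$e^k=(1-\gamma_k)e^{k-1}+\gamma_k\rho_k,\qquad\gamma_k=\frac{\lambda z^k+1/\tilde y}{(z^k+y^k)(\lambda+y_-^{-2})},\qquad\rho_k=\frac{\lambda y^*(z^*-z^k)}{\lambda z^k+1/\tilde y}.$$
Lemma 4.3(1) gives $|\rho_k|\le4\delta/M$. The number $\gamma_k$ lies between $z^k/(z^k+y^k)$ and $y_-^2/(\tilde y(z^k+y^k))$, so the same lemma gives $1/(60m)\le\gamma_k\le1$. Hence
$$|e^k|\le\frac{4\delta}M+2\Big(1-\frac1{60m}\Big)^{k-k_0},\qquad\bar e\le\frac{4\delta}M+\frac{120m}T.$$

Together with (4.4), this yields for small $\epsilon$
$$y_d^*\le2\eta+\frac{4n\delta}M+\frac{122\,nm}T\le\frac34y_d^*,$$
a contradiction. The claim is proved.

Since $m\le M/(\epsilon L^2)$, we have $T=O(K_\epsilon/L)$. For small $\epsilon$, the interval that ends at $\lfloor K_\epsilon\rfloor$ therefore begins after $K_\epsilon/2$. This proves (1).

For (2), a fixed $\alpha$ falls under Case 2 once $\epsilon$ is small enough. The length $T$ is then fixed, while $K_\epsilon\to\infty$. Passing to the limit in the claim, every interval $[k_0,k_0+T]$ with $k_0\ge3$ contains an index with $\|\bar u^k-u^*\|_\infty\ge\delta$. ∎

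We remark that sequences as in (2) exist by a diagonal argument, because the estimates above keep each iterate bounded as $\epsilon\to0$. At $\epsilon=0$ itself, (4.3) gives $v_d^1=0$, and the $w$-update is undefined. Part (2) shows that defining the iteration by a limit does not restore convergence to the minimizer. The error $\delta$ is independent of $\epsilon$ but small for large images, so Theorem 2 does not conflict with the stable SNR values reported in [13].

## 5. Conclusion

In this paper, we showed that BCA can fail to converge on the convex TV-IC model even when Assumption 1 holds and all subproblems are solved exactly. For $2<\lambda_2<2+\sqrt2$, the order $1/\epsilon$ of the known penalty threshold is optimal among thresholds that are independent of the image, the starting point and $\lambda_1$. For every $\lambda_2<2+\sqrt2$, a fixed image forces order $1/\epsilon$ iterations, up to logarithms, from the default starting point and for all penalties above a fixed level. Thus the convergence for all penalties that is known for some three-block problems [9] does not extend to BCA.

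Both constructions rely on a multiplier that stays near zero. At a fixed point $\Lambda_i\ge\lambda_2-(2+\sqrt2)$, which explains the upper limit on $\lambda_2$, and we make no claim beyond that limit. We have not decided whether periodic orbits exist for $\lambda_2\le2$, or whether one can be reached from the default starting point.
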